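# Compute-and-Forward with Random Signatures: New Rate Regions and the Price of Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compute-and-forward framework of Nazer, Cadambe, Ntranos, and Caire uses one lattice code for all channel matrices. At high rates, there are channels over which this code cannot deliver the individual messages, however weak the noise. We add a random signature to each lattice codeword and derive a family of computation rate regions that includes their successive computation region at all positive rates. For coefficient vectors of bounded norm and comparable noise tolerances, one member of the family gives up only $\varepsilon$ bits of computation rate. In return, it decodes all messages within $\frac12\log(1/\varepsilon)+O(1)$ bits per user of the capacity region of every channel matrix, as $\varepsilon\to0$. We also prove two converses for arbitrary encoders. With equal powers, rates, and gains, the computation loss $\varepsilon$ and the multiple-access sum-rate loss $\Gamma$ have the optimal high-SNR tradeoff $2^{-2\varepsilon}+2^{-2\Gamma}=1$. The region without signatures is maximal among codes that also deliver the integer combinations of the channel inputs.

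## I. Introduction

In compute-and-forward [2], the transmitters of a Gaussian network send lattice codewords, and each receiver decodes integer combinations that suit its channel. Nazer *et al.* [1] extended this strategy to unequal powers, unequal noise tolerances, and several combinations per receiver. Their main result is the successive computation region [1, Theorem 2]. It is achieved by encoders that know neither the channel matrix nor the desired coefficients.

The same code must therefore serve receivers that want all of the messages, and here its structure can be costly. Suppose that $L$ users have power $P$. A receiver that observes their sum in unit noise computes the sum of the messages at a rate near $\frac12\log P$. A second receiver that observes the same sum in much weaker noise learns essentially nothing more, although its capacity may be arbitrarily large. No decoder can repair this.

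We change the encoders. Each lattice point is perturbed by a Gaussian *signature* indexed by the message. A receiver treats a user's signature as noise unless it decodes that user individually. This leads to a rate region described by one function on the rational subspaces of $\mathbb R^L$. In the example above, the new code keeps the computation rate to within $\varepsilon$ bits and is within a constant gap of the multiple-access capacity region on every channel. At high SNR, the scheme of [1] meets both demands only at a fraction $1/L$ of this rate. We then show that the gap has the best possible dependence on $\varepsilon$.

### A. Related Work

Zhu and Gastpar [3] enlarged compute-and-forward regions by scaling the users' lattices. Lim *et al.* [4] analyzed simultaneous decoding of several combinations. Pastore *et al.* [5, Corollary 1] obtained the corresponding Gaussian region, which improves on [1] and is the strongest general Gaussian formula known to us. Our scheme without signatures is a lattice version of theirs, and we claim no new rates for that case. Grouping error events by their linear dependence on the true codewords is the idea of [4]. Sen, Lim, and Kim [6] proved two-user converses for a random code ensemble, whereas ours apply to arbitrary encoders.

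Zhu, Lim, and Gastpar [7] identified the conflict between computing sums of *codewords* and multiple access. Sen and Kim [8] used channel transformations to make structured codes good for multiple access, and also considered simultaneous computation and communication. Their work is the closest precedent for signatures. The general theorems of [5] allow other input distributions and symbol maps. We do not claim that our points lie outside the union over all such choices.

We use multicoding as in [9] and a lattice chain as in [1], [10]. Minimizing a log-covolume over sublattices comes from the theory of canonical filtrations [11]. The entropy power argument in Section VI follows Bergmans [12], and Section VII is in the spirit of the I-MMSE arguments in [13].

### B. Paper Organization

Section II states the problem and Section III the results. Section IV constructs the code, and Section V proves achievability. Sections VI and VII prove the converses. Evaluations of the rate region are placed in the appendices.

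## II. Problem Statement

### A. Notation

Logarithms are to base 2, $[L]=\{1,\dots,L\}$, $\mathbf e_\ell$ is the $\ell$th unit vector, and $\mathbf 1$ is the all-ones vector. A set used as a subscript selects columns or coordinates.

A subspace $\mathcal W\subseteq\mathbb R^L$ is *rational* if it is spanned by integer vectors. Its *basis matrix* $\mathbf B$ has as rows a basis of the lattice $\mathcal W\cap\mathbb Z^L$. An *information set* is a set $J\subseteq[L]$ for which $\mathbf B_J$ is square and invertible. Let
$$D=D(\mathcal W)=\{\ell:\mathbf e_\ell\in\mathcal W\}.$$
Every information set contains $D$. After reordering users, we may take $\mathbf B=\mathrm{diag}(\mathbf I_D,\mathbf B_1)$. Empty determinants equal one.

### B. Channel Model

Transmitter $\ell\in[L]$ sends $\mathbf x_\ell\in\mathbb R^n$ with $\mathbb E\|\mathbf x_\ell\|^2\le nP_\ell$, where $P_\ell>0$. These vectors are the rows of $\mathbf X$. A receiver with any number of antennas observes
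$$\mathbf Y=\mathbf{HX}+\mathbf Z,$$
where $\mathbf Z$ is i.i.d. $\mathcal N(0,1)$. Only the receiver knows $\mathbf H$. Put $\mathbf P=\mathrm{diag}(P_\ell)$ and
$$\mathbf K=(\mathbf P^{-1}+\mathbf H^{\mathsf T}\mathbf H)^{-1},\qquad C_{\mathcal S}(\mathbf H)=\tfrac12\log\det\Big(\mathbf I+\sum_{\ell\in\mathcal S}P_\ell\mathbf h_\ell\mathbf h_\ell^{\mathsf T}\Big),$$
where $\mathbf h_\ell$ is column $\ell$ of $\mathbf H$. The multiple-access capacity region is given by $\sum_{\ell\in\mathcal S}R_\ell\le C_{\mathcal S}(\mathbf H)$ for all $\mathcal S\subseteq[L]$.

### C. High-Level Overview

Each user has two design parameters. The noise tolerance $\sigma_\ell^2$ sets the density of its lattice, and $\nu_\ell$ sets the strength of its signature. The receiver picks a rational subspace $\mathcal W$ and jointly decodes all combinations with coefficients in $\mathcal W$. It thereby learns the messages of the users in $D(\mathcal W)$, whose signatures help it to reject wrong candidates. The other signatures add to the effective noise.

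### D. Formal Problem Statement

**Definition 1 (Code).** A code has a prime $p$ and signal levels $k_{\mathrm C,\ell}\le k_{\mathrm F,\ell}$. Let $k_{\mathrm C}=\min_\ell k_{\mathrm C,\ell}$ and $k_{\mathrm F}=\max_\ell k_{\mathrm F,\ell}$. The messages $\mathbf w_\ell\in\mathbb Z_p^{k_{\mathrm F,\ell}-k_{\mathrm C,\ell}}$ are independent and uniform. Encoder $\ell$ is any deterministic map from $\mathbf w_\ell$ to an input $\mathbf x_\ell$ and a representative
$$\tilde{\mathbf w}_\ell=(\mathbf r_\ell,\mathbf w_\ell,\mathbf 0)\in\mathbb Z_p^{k_{\mathrm F}-k_{\mathrm C}},\qquad \mathbf r_\ell\in\mathbb Z_p^{k_{\mathrm C,\ell}-k_{\mathrm C}}.$$
A code sequence has rates $R_\ell$ if $\frac1n(k_{\mathrm F,\ell}-k_{\mathrm C,\ell})\log p\to R_\ell$.

**Definition 2 (Support).** Let $\mathbf A$ be an integer matrix with $L$ columns. A code sequence *supports* $(\mathbf H,\mathbf A)$ if all combinations $\bigoplus_\ell a_{m,\ell}\tilde{\mathbf w}_\ell$ can be recovered from $\mathbf Y$ with vanishing error probability. It *strongly supports* the pair if $\mathbf{AX}$ can be recovered as well.

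This is the message structure of [1]. We require the encoders to fix the representatives, as they do in the scheme of [1]. That scheme also provides strong support. Specifying a computation rate region amounts to listing, for each rate tuple, the pairs supported by one code sequence.

## III. Main Results

- **Computation with signatures:** Theorem 1 gives the rate regions, and Corollary 1 recovers [1, Theorem 2].
- **Multiple access on every channel:** Theorem 2 combines computation with a constant gap to the capacity region.
- **The price of multiple access:** Theorem 3 and Corollary 2 give high-SNR converses for symmetric users.
- **Maximality:** Theorem 4 shows that the region without signatures cannot be enlarged under strong support.

### A. Computation with Signatures

For a rational subspace $\mathcal W$, let $\mathbf N_{\mathcal W}$ be $\mathbf N=\mathrm{diag}(\nu_\ell)$ with the entries in $D$ set to zero. Define
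$$\varphi_{\mathbf H}(\mathcal W)=\tfrac12\log\det\big(\mathbf B(\mathbf K+\mathbf N_{\mathcal W})\mathbf B^{\mathsf T}\big)+\sum_{\ell\in D}\big(R_\ell-\tfrac12\log P_\ell\big)+\max_J\sum_{\ell\in J\setminus D}\log\frac1{\sigma_\ell},$$
where $J$ ranges over information sets. In particular, $\varphi_{\mathbf H}(\{\mathbf 0\})=0$.

**Theorem 1.** Fix $\sigma_\ell>0$, $\nu_\ell\ge0$, and rates satisfying
$$0<R_\ell\le\bar R_\ell\triangleq\tfrac12\log\frac{P_\ell+\nu_\ell}{\sigma_\ell^2}.$$
One code sequence with these rates supports every pair $(\mathbf H,\mathbf A)$ for which some rational $\mathcal W\supseteq\mathrm{rowspan}(\mathbf A)$ satisfies
$$\varphi_{\mathbf H}(\mathcal W)\le\varphi_{\mathbf H}(\mathcal W')\quad\text{for all rational }\mathcal W'\subseteq\mathcal W.\tag{1}$$
The error probability vanishes uniformly over such pairs with $\|\mathbf H\|$ bounded. If $\mathbf N=\mathbf 0$, the support is strong.

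The proof is in Section V. The code does not depend on $(\mathbf H,\mathbf A)$, so the theorem also covers any fixed number of receivers. Lattice scalings as in [3] are included by replacing $(\mathbf H,\mathbf P)$ with $(\mathbf H\boldsymbol\beta^{-1},\boldsymbol\beta\mathbf P\boldsymbol\beta)$ for an invertible diagonal $\boldsymbol\beta$.

Following [1], a set $\mathcal I$ of index pairs is *admissible* for an integer matrix $\tilde{\mathbf A}$ if $\mathbf L\tilde{\mathbf A}$ vanishes outside $\mathcal I$ for some real lower unitriangular $\mathbf L$.

**Corollary 1.** Let $\tilde{\mathbf A}$ have rows $\tilde{\mathbf a}_m^{\mathsf T}$, let $\mathcal I$ be admissible, and put
$$\zeta_m^2=\min_{\mathbf b\in\mathrm{span}(\tilde{\mathbf a}_1,\dots,\tilde{\mathbf a}_{m-1})}(\tilde{\mathbf a}_m-\mathbf b)^{\mathsf T}(\mathbf K+\mathbf N)(\tilde{\mathbf a}_m-\mathbf b).$$
If $\zeta_m^2\le\sigma_\ell^2$ for all $(m,\ell)\in\mathcal I$, then $\mathcal W=\mathrm{rowspan}(\tilde{\mathbf A})$ satisfies (1).

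See Appendix A. With
$$\nu_\ell=0,\qquad\sigma_\ell^2=P_\ell2^{-2R_\ell},\tag{2}$$
these are exactly the constraints of [1, Theorem 2] at positive rates.

### B. Multiple Access on Every Channel

**Theorem 2.** Fix $\varepsilon>0$, $\alpha\ge1$, tolerances $\sigma_{0,\ell}>0$, and rates $0<R_\ell\le\frac12\log(P_\ell/\sigma_{0,\ell}^2)-\varepsilon$. Put
$$\gamma=\tfrac12\log\frac{\alpha}{1-2^{-2\varepsilon}}+\log\frac{\max_\ell\sigma_{0,\ell}}{\min_\ell\sigma_{0,\ell}}.$$
One code sequence with these rates supports both of the following:

(a) every $(\mathbf H,\mathbf a^{\mathsf T})$ with $\|\mathbf a\|^2\le\alpha$ and $\mathbf a^{\mathsf T}\mathbf K\mathbf a\le\sigma_{0,\ell}^2$ whenever $a_\ell\ne0$;

(b) every $(\mathbf H,\mathbf I)$ with $\sum_{\ell\in\mathcal S}R_\ell\le C_{\mathcal S}(\mathbf H)-(|\mathcal S|-1)\gamma$ for all nonempty $\mathcal S$.

See Appendix B. Part (a) is the direct decoding condition of [1, Theorem 1], with a loss of $\varepsilon$ bits. For a common tolerance, $\gamma$ depends only on $\varepsilon$ and $\alpha$. The multiple-access results of [1] choose the rates as a function of $\mathbf H$, while here the rates are fixed first.

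**Example 1.** Take $P_\ell=P$, $\sigma_{0,\ell}=1$, $\alpha=L$, and $R_\ell=\frac12\log P-\varepsilon>0$. The code computes the sum over $\mathbf H=\mathbf 1^{\mathsf T}$. For every $\mathbf b$ without zero entries, it also decodes all messages over $\mathbf H=g\mathbf b^{\mathsf T}$ once $g$ is large.

In the schemes of [1], [3], and [5, Corollary 1], the first receiver recovers a real combination $\mathbf b^{\mathsf T}\mathbf X$, with $\mathbf b$ fixed by the lattice scalings. As in [7], its entropy is then at most $\frac n2\log(1+LP)+o(n)$. This also bounds the information carried over $g\mathbf b^{\mathsf T}$, for every $g$. Whatever the scalings, those schemes meet the same demands only at common rates
$$R\le\tfrac1{2L}\log(1+LP).$$
Signatures thus gain a factor of $L$ at high SNR. ◊

### C. The Price of Multiple Access

Let $L\ge2$ users have equal powers $P$. Let $C(P,s)$ be the supremum of the common rates at which some code sequence supports both $(\mathbf 1^{\mathsf T},\mathbf 1^{\mathsf T})$ and $(\sqrt s\,\mathbf 1^{\mathsf T},\mathbf I)$. Thus one receiver wants the sum and another wants everything.

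**Theorem 3.** As $P\to\infty$, uniformly in $s\ge1$,
$$C(P,s)=\tfrac12\log q^*+O(1/\log P),$$
where $q^*$ is the positive solution of
$$\frac{q}{P}+\frac{q^L}{LPs}=1.\tag{3}$$

The converse is in Section VI, and Appendix C derives achievability from Theorem 1. In terms of the losses $\varepsilon=\frac12\log P-R$ and $\Gamma=\frac12\log(LPs)-LR$, equation (3) with $q=2^{2R}$ reads
$$2^{-2\varepsilon}+2^{-2\Gamma}=1.$$

The next result shows that the factor $|\mathcal S|-1$ in Theorem 2 is needed as well.

**Corollary 2.** Fix $L\ge2$, $\varepsilon>0$, and $\Gamma\ge0$, and put $c=1-2^{-2\varepsilon}$. Suppose that, for arbitrarily large $P$, some code sequence with powers $P$ and rates $R=\frac12\log P-\varepsilon$ supports

- $(\mathbf a^{\mathsf T},\mathbf a^{\mathsf T})$ for $\mathbf a=\mathbf e_1+\mathbf e_\ell$, $\ell=2,\dots,L$, and
- every $(\mathbf H,\mathbf I)$ with $|\mathcal S|R\le C_{\mathcal S}(\mathbf H)-\Gamma$ for all nonempty $\mathcal S$.

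Then
$$\Gamma\ge\frac{L-1}2\log\frac1{2c}+\frac12\log L.$$

See Appendix D. Theorem 2, with $\alpha=2$ and $\sigma_{0,\ell}=1$, attains $\Gamma=\frac{L-1}2\log\frac2c$. The two bounds differ by less than $L-1$ bits for every $\varepsilon$.

### D. Maximality

**Theorem 4.** Fix positive powers and rates, and choose the parameters (2). Let $\mathcal G$ be the set of pairs, with any number of receive antennas, covered by Theorem 1. If any code sequence with these powers and rates strongly supports all of $\mathcal G$, then it recovers $\mathbf{AX}$ for no pair $(\mathbf H,\mathbf A)$ outside $\mathcal G$.

This holds at every SNR. Under strong support, a gain on one channel must be paid for on another. The proof is in Section VII.

## IV. Nested Lattice Codes with Signatures

### A. A Gaussian Reference Model

Let $Q_\ell=P_\ell+\nu_\ell$ and $\mathbf Q=\mathrm{diag}(Q_\ell)$. Take independent vectors $t\sim\mathcal N(0,\mathbf Q)$ and $\xi,z\sim\mathcal N(0,\mathbf I)$, and set
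$$x_\ell=\frac{P_\ell}{Q_\ell}t_\ell+\sqrt{\frac{P_\ell\nu_\ell}{Q_\ell}}\,\xi_\ell,\qquad y=\mathbf Hx+z.\tag{4}$$
Then $x\sim\mathcal N(0,\mathbf P)$, and $t-x\sim\mathcal N(0,\mathbf N)$ is independent of $(x,y)$. Define $v_{\mathcal W}=(\mathbf Bt,\xi_D)$ and
$$\omega(\mathcal W)=\max_J\sum_{\ell\in J}\log\frac1{\sigma_\ell},\qquad \eta(\mathcal W)=\tfrac12\log\det(\mathbf{BQB}^{\mathsf T})+\omega(\mathcal W)-\sum_{\ell\in D}(\bar R_\ell-R_\ell).$$

**Lemma 1.** We have $\varphi_{\mathbf H}(\mathcal W)=\eta(\mathcal W)-I(v_{\mathcal W};y)$.

*Proof.* The output depends on $(t_D,\xi_D)$ only through $x_D$. Hence $I(v_{\mathcal W};y)=I(x_D,\mathbf B_1t_{D^c};y)$. The vector $(x_D,\mathbf B_1t_{D^c})$ has covariance determinant $\det(\mathbf{BQB}^{\mathsf T})\prod_{\ell\in D}P_\ell/Q_\ell$. Its covariance given $y$ is $\mathbf B(\mathbf K+\mathbf N_{\mathcal W})\mathbf B^{\mathsf T}$. Substitution gives the claim. ∎

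Consequently, in (1) we may replace $\varphi_{\mathbf H}$ by
$$\Phi_{\mathbf H}(\mathcal W)=\eta(\mathcal W)+I(x;y\mid v_{\mathcal W})=\varphi_{\mathbf H}(\mathcal W)+I(x;y).\tag{5}$$
Note that $\Phi_{\mathbf H}(\mathbb R^L)=\sum_\ell R_\ell$.

### B. Construction

Fix a rate backoff $0<\kappa<\frac12\min_\ell R_\ell$. Let $\delta>0$ be small, with $(1-\delta)2^{2\kappa}>1$. Choose a prime $p\in[n^{4L},2n^{4L}]$, put $\Delta=n^{-2}$, and set
$$k_{\mathrm F,\ell}=\Big\lfloor\frac n{\log p}\log\frac{p\Delta}{\sqrt{2\pi e}\,2^\kappa\sigma_\ell}\Big\rfloor,\qquad k_{\mathrm C,\ell}=k_{\mathrm F,\ell}-\Big\lfloor\frac{n(R_\ell-2\kappa)}{\log p}\Big\rfloor.$$
Draw $\mathbf G$ uniformly from $\mathbb Z_p^{k_{\mathrm F}\times n}$. Since $k_{\mathrm F}/n\to1-\frac1{2L}$, it has full rank with probability tending to one.

Let $\Lambda_\ell$ consist of the points $\Delta\mathbf z$, $\mathbf z\in\mathbb Z^n$, such that $\mathbf z\equiv\mathbf{uG}\pmod p$ for a row vector $\mathbf u$ supported on its first $k_{\mathrm F,\ell}$ positions. For full-rank $\mathbf G$, the *label* $\mathbf u$ is an additive function of the point.

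Draw independent dithers $\mathbf d_\ell$ uniformly from $[0,p\Delta)^n$. Let $\mathcal B_\ell$ be the centered ball of radius $\sqrt{n(1-\delta)Q_\ell}$. The *bin* of a message $\mathbf w$ consists of the points $\mathbf t\in(\Lambda_\ell+\mathbf d_\ell)\cap\mathcal B_\ell$ for which $\mathbf t-\mathbf d_\ell$ has label $(\mathbf r,\mathbf w,\mathbf 0)$, with $\mathbf r\in\mathbb Z_p^{k_{\mathrm C,\ell}}$ arbitrary. Its nominal size is
$$\mu_\ell=\frac{p^{k_{\mathrm C,\ell}}\mathrm{Vol}(\mathcal B_\ell)}{(p\Delta)^n}=2^{n(\bar R_\ell-R_\ell+\kappa+\frac12\log(1-\delta))+o(n)}.$$
Thus $\mu_\ell\to\infty$, and for large $n$,
$$2/\mu_\ell\le2^{-n(\bar R_\ell-R_\ell)}.\tag{6}$$

Call $\mathbf w$ *good* if $\mathbf G$ has full rank and the bin has at least $\mu_\ell/2$ points. For each good message, independently select $\mathbf t_\ell(\mathbf w)$ uniformly from its bin and draw a signature $\boldsymbol\xi_\ell(\mathbf w)\sim\mathcal N(\mathbf 0,\mathbf I_n)$. Form $\mathbf x_\ell(\mathbf w)$ by (4). The representative is the label with its first $k_{\mathrm C}$ entries deleted. If the message is not good, or its codeword has energy above $nP_\ell$, the encoder sends zero and uses any representative.

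Let $\mathbf T$ and $\boldsymbol\Xi$ have as rows the points and signatures of the transmitted messages.

**Lemma 2.** The transmitted messages are all good with probability tending to one. Given a full-rank $\mathbf G$, the law of $\mathbf T$ restricted to this event is at most $2^L$ times the uniform law on $\prod_\ell\mathcal B_\ell$.

*Proof.* Write $\mathbf d_\ell=\mathbf d_0+\Delta\mathbf z_0$ with $\mathbf d_0\in[0,\Delta)^n$, and condition on $\mathbf d_0$. As $\mathbf r$ varies, the vectors $(\mathbf r,\mathbf w,\mathbf 0)\mathbf G+\mathbf z_0$ are uniform on $\mathbb Z_p^n$ and pairwise independent.

A grid cube has diameter $o(1/n)$ times the radius of the ball. The ball therefore contains $(1+o(1))\mathrm{Vol}(\mathcal B_\ell)/\Delta^n$ points of $\Delta\mathbb Z^n+\mathbf d_0$, and these are distinct modulo $p\Delta$. So the number of $\mathbf r$ that give a point in the ball has mean $(1+o(1))\mu_\ell$ and variance at most its mean. Chebyshev's inequality gives the first claim.

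Now fix $\mathbf G$ and $\mathbf w$. Averaged over the dither, the bin's points have constant intensity $\mu_\ell/\mathrm{Vol}(\mathcal B_\ell)$ in the ball. In a good bin, each is selected with probability at most $2/\mu_\ell$. The users are independent given $\mathbf G$, which gives the second claim. ∎

### C. Counting Lattice Points

**Lemma 3.** Fix $\mathcal W$ of dimension $M$. Let $\mathbf E\in\mathbb Z^{M\times n}$ have rank $r\ge1$ and entries of magnitude at most $n^3$. Put $\mathcal W'=\{\mathbf B^{\mathsf T}\mathbf c:\mathbf c^{\mathsf T}\mathbf E=\mathbf 0\}$. Uniformly in $\mathbf E$, the probability that $\mathbf G$ has full rank and $\Delta\mathbf E\in\mathbf B(\Lambda_1\times\dots\times\Lambda_L)$ is at most
$$2^{o(n)}\Big[\Big(\frac\Delta{\sqrt{2\pi e}}\Big)^r2^{\omega(\mathcal W)-\omega(\mathcal W')-r\kappa}\Big]^n.$$

*Proof.* For large $n$, all minors of $[\mathbf E\ \ \mathbf B]$ are smaller than $p$ in magnitude. Its submatrices therefore have the same ranks over $\mathbb R$ and $\mathbb Z_p$.

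On the event in question, $\mathbf E\equiv\mathbf{FG}$ for some $\mathbf F\in\mathbb Z_p^{M\times k_{\mathrm F}}$. Column $j$ of $\mathbf F$ lies in the column span of $\mathbf B_{\mathcal S_j}$, where $\mathcal S_j=\{\ell:k_{\mathrm F,\ell}\ge j\}$. Since $\mathbf G$ has full row rank, $\mathbf F$ and $\mathbf E$ have the same column span. Column $j$ thus lies in an intersection of dimension
$$\mathrm{rank}\,\mathbf B_{\mathcal S_j}-\mathrm{rank}\,\mathbf B'_{\mathcal S_j},$$
where $\mathbf B'$ is a basis matrix of $\mathcal W'$.

Choosing columns greedily in decreasing order of $k_{\mathrm F,\ell}$ shows that
$$\sum_j\mathrm{rank}\,\mathbf B_{\mathcal S_j}=\max_J\sum_{\ell\in J}k_{\mathrm F,\ell},$$
and likewise for $\mathbf B'$. This bounds the number of possible $\mathbf F$. Each has rank $r$, so $\mathbb P(\mathbf{FG}\equiv\mathbf E)=p^{-rn}$. The union bound and the definition of $k_{\mathrm F,\ell}$ finish the proof. ∎

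**Lemma 4.** Let $\mathcal V\subseteq\mathbb R^M$ be rational of dimension $r\ge1$, and let $d(\mathcal V)$ be the covolume of $\mathcal V\cap\mathbb Z^M$. Let $f$ be a Gaussian density on a translate of $\mathcal V$, with covariance eigenvalues in $[1/c_0,c_0]$. For each point $\mathbf b$ of the translate and $\Delta\le1$,
$$\Delta^r\sum_{\mathbf z\in\mathcal V\cap\mathbb Z^M}f(\mathbf b+\Delta\mathbf z)\le\frac1{d(\mathcal V)}+O(\Delta).$$
The implied constant depends only on $M$ and $c_0$.

*Proof.* Let $\boldsymbol\Sigma$ be the covariance, and work in the metric $\boldsymbol\Sigma^{-1}$. Nonzero lattice vectors have length at least $c_0^{-1/2}$. An LLL-reduced basis [14] has Gram–Schmidt lengths satisfying $b_{i+1}^2\ge b_i^2/2$. Hence $b_i\ge c_0^{-1/2}2^{-M/2}$, and $\prod_ib_i=d(\mathcal V)/\sqrt{\det\boldsymbol\Sigma}$.

Sum over one basis coefficient at a time, using $\sum_{k\in\mathbb Z}e^{-(kh+u)^2/2}\le1+\sqrt{2\pi}/h$. The left side is at most
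$$(\det\boldsymbol\Sigma)^{-1/2}\prod_{i=1}^r\Big(\frac1{b_i}+\frac\Delta{\sqrt{2\pi}}\Big).$$
Expanding the product gives the claim. ∎

## V. Achievability: Proof of Theorem 1

Fix $\kappa$ and a bound on $\|\mathbf H\|$. We show that the error probability vanishes uniformly at rates $R_\ell-2\kappa$. A diagonal argument then lets $\kappa\to0$ and the bound grow. By passing to a sufficient statistic, we may replace $\mathbf H$ with the square matrix $(\mathbf H^{\mathsf T}\mathbf H)^{1/2}$.

**Reduction to finitely many decoders.** Condition (1) gives $\varphi_{\mathbf H}(\mathcal W)\le0$. Since $\mathbf K$ is bounded below by a positive multiple of $\mathbf I$, this bounds $\det(\mathbf{BB}^{\mathsf T})$. The maximal minors of $\mathbf B$ are then bounded integers, and they determine $\mathcal W$. So only finitely many subspaces occur.

For each of them, the channels within our bound that satisfy (1) form a compact set. Choose a finite $\delta$-net inside that set. Over all these cases, the covariance of $(v_{\mathcal W},y)$ has eigenvalues in a fixed interval $[1/c_0,c_0]$.

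**Decoding.** Given $\mathbf H$ and $\mathcal W$, take a net point $\mathbf H_0$ within $\delta$ of $\mathbf H$. Let $\boldsymbol\Sigma_0$ be the covariance of $(v_{\mathcal W},y)$ under $\mathbf H_0$. Call a matrix $\mathbf M$ with $n$ columns *$\rho$-typical* if
$$(1-\rho)\boldsymbol\Sigma_0\preceq\tfrac1n\mathbf{MM}^{\mathsf T}\preceq(1+\rho)\boldsymbol\Sigma_0.$$

A *candidate* is a pair $(\mathbf{BT}',\boldsymbol\Xi'_D)$ of the following form. For $\ell\in D$, row $\ell$ of $\mathbf T'$ and of $\boldsymbol\Xi'_D$ are the point and signature of a good message. For $\ell\notin D$, row $\ell$ of $\mathbf T'$ is any point of $\Lambda_\ell+\mathbf d_\ell$. A candidate is determined by $\mathbf{BT}'$.

The receiver looks for the unique candidate that is $\rho$-typical when stacked with $\mathbf Y$. The rows of $\mathbf A$ are integer combinations of the rows of $\mathbf B$, so $\mathbf{BT}$ determines $\mathbf{AT}$. Removing the dithers and reading the labels gives the desired combinations.

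**Error events.** Let $\mathcal T$ be the event that all transmitted messages are good and that the empirical second-moment matrix of $(\mathbf T,\boldsymbol\Xi,\mathbf Z)$ is entrywise within $n^{-1/4}$ of $\mathrm{diag}((1-\delta)\mathbf Q,\mathbf I,\mathbf I)$. Lemma 2 and Chebyshev's inequality give $\mathbb P(\mathcal T)\to1$. On $\mathcal T$, for large $n$, the energy constraints hold and $\mathbf X$ is given by (4). In particular, $\mathbf X=\mathbf T$ if $\mathbf N=\mathbf 0$.

Put $\mathbf Y_0=\mathbf H_0\mathbf X+\mathbf Z$, so that $\|\mathbf Y-\mathbf Y_0\|=O(\delta\sqrt n)$. Take $\delta$ small relative to $\rho$. Then, on $\mathcal T$, the true candidate is $\rho$-typical with $\mathbf Y$. Also, any candidate that is $\rho$-typical with $\mathbf Y$ is $2\rho$-typical with $\mathbf Y_0$. It remains to bound the probability that $\mathcal T$ occurs and a wrong candidate is $2\rho$-typical with $\mathbf Y_0$. This event depends only on $(\mathcal W,\mathbf H_0)$.

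**Wrong candidates.** Write $\mathbf{BT}'=\mathbf{BT}+\Delta\mathbf E$ with $\mathbf E\ne\mathbf 0$ integer. Typicality bounds its entries by $O(n^{5/2})\le n^3$. Its column span $\mathcal V$ therefore takes at most $(2n^3+1)^{L^2}$ values.

Fix $\mathcal V$, of dimension $r$. It determines the subspace $\mathcal W'\subsetneq\mathcal W$ of Lemma 3. The set $\mathcal S=D(\mathcal W)\setminus D(\mathcal W')$ consists of the users in $D$ whose row of $\mathbf E$ is nonzero.

Condition on $\mathbf G$, the dithers, the true messages, and $(\mathbf T,\boldsymbol\Xi,\mathbf Z)$. For each $\ell\in\mathcal S$, the shifted point must be the one selected for a different good message. By (6), this has probability at most
$$2^{-n\sum_{\ell\in\mathcal S}(\bar R_\ell-R_\ell)}.\tag{7}$$
The signatures of those messages are fresh standard Gaussian vectors. Let $\pi(\mathbf E)$ be the probability, over these signatures, of passing the $2\rho$-typicality test. It depends only on $\mathbf E$ and $(\mathbf T,\boldsymbol\Xi,\mathbf Z)$.

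In the reference model, let $f$ be the density of $(\mathbf Bt,\xi_{\mathcal S})$ given $(v_{\mathcal W'},y)$, taken on a translate of $\mathcal V\times\mathbb R^{\mathcal S}$. Let $f_0$ be the density of $\xi_{\mathcal S}$, and put
$$h_{\mathcal V}=h(\mathbf Bt,\xi_{\mathcal S}\mid v_{\mathcal W'},y)-h(\xi_{\mathcal S})=h(\mathbf Bt\mid\mathbf B't)-I(v_{\mathcal W};y\mid v_{\mathcal W'}).$$
After whitening by $\boldsymbol\Sigma_0$, the quadratic part of $-\ln f$ is half the squared norm of an orthogonal projection. Hence, for a $2\rho$-typical matrix, the product of $f/f_0$ over its columns is at least $2^{-n(h_{\mathcal V}+O(\rho))}$. The implied constant depends only on $L$.

Apply Markov's inequality to this product. Averaging over the fresh signatures replaces $f/f_0$ with the marginal of $f$ on a translate of $\mathcal V$. The conditioning values do not change with $\mathbf E$. We may thus sum over each column of $\mathbf E$ by Lemma 4 and obtain, for every $(\mathbf T,\boldsymbol\Xi,\mathbf Z)$,
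$$\sum_{\mathbf E:\ \mathrm{colspan}(\mathbf E)=\mathcal V}\pi(\mathbf E)\le\Big[2^{h_{\mathcal V}+O(\rho)}\Delta^{-r}\Big(\frac1{d(\mathcal V)}+O(\Delta)\Big)\Big]^n.\tag{8}$$

To evaluate $h_{\mathcal V}$, let $\mathbf C$ be a basis matrix of $\mathcal V^\perp$. Then $\mathbf B'=\mathbf{CB}$ is a basis matrix of $\mathcal W'$. The integer lattices in a rational subspace and in its orthogonal complement have equal covolume [15], so $\det(\mathbf{CC}^{\mathsf T})=d(\mathcal V)^2$. The Schur complement formula now gives
$$h(\mathbf Bt\mid\mathbf B't)=\frac r2\log(2\pi e)+\frac12\log\frac{\det(\mathbf{BQB}^{\mathsf T})}{\det(\mathbf B'\mathbf Q\mathbf B'^{\mathsf T})}+\log d(\mathcal V).\tag{9}$$

By Lemma 2, we may treat $\mathbf T$ as independent of $\mathbf G$ at the cost of a factor $2^L$. Multiply the bound of Lemma 3 by (7) and (8), and apply (9) and Lemma 1. The contribution of $\mathcal V$ is at most
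$$2^{o(n)}\Big[2^{\varphi_{\mathbf H_0}(\mathcal W)-\varphi_{\mathbf H_0}(\mathcal W')-r\kappa+O(\rho)}+O(\Delta)\Big]^n.$$
The term $O(\Delta)$ is uniform in $\mathcal V$, because the eigenvalue bound keeps $h_{\mathcal V}$ bounded above.

By (1), the bracket is at most $2^{-\kappa/2}$ for small $\rho$ and large $n$. Summing over the polynomially many $\mathcal V$ and the finitely many $(\mathcal W,\mathbf H_0)$ gives a vanishing total. Some realization of the code does at least as well as this average. ∎

## VI. The Price of Multiple Access: Converse for Theorem 3

We use the entropy power inequality (EPI) [16, Ch. 2]: for independent vectors in $\mathbb R^n$ with densities, $2^{2h/n}$ of the sum is at least the sum of the individual values. It also holds for conditional entropies when the vectors are conditionally independent.

**Lemma 5.** Suppose that $M\ge2$ users with powers $P$ and rates $R$ support $(\mathbf 1^{\mathsf T},\mathbf 1^{\mathsf T})$. Put $q=2^{2R}$ and $\mathbf y_\tau=\sqrt\tau\sum_\ell\mathbf x_\ell+\mathbf z$, and let $\mathbf w$ be the message tuple. For $P\ge M^2$ and every $s\ge1$,
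$$\limsup_n2^{\frac2nI(\mathbf w;\mathbf y_s)}\le Mq+MPs\Big(1-\frac qP+\delta_P\Big),$$
where $\delta_P=O(1/\log P)$ depends only on $M$ and $P$.

*Proof.* We omit terms that vanish with $n$. Let $\mathbf u=\bigoplus_\ell\tilde{\mathbf w}_\ell$, and define
$$G(\tau)=\tfrac1nI(\mathbf w;\mathbf u,\mathbf y_\tau),\qquad k(\tau)=\frac1{nM}\sum_\ell I(\mathbf w_\ell;\sqrt\tau\mathbf x_\ell+\mathbf z).$$
Together with the other messages $\mathbf w_{-\ell}$, the sum $\mathbf u$ determines $\mathbf w_\ell$. Fano's inequality therefore gives $k(1)\ge R$ and $2^{2G(1)}\le1+MP$.

*Step 1: a weak observation already adds about $\frac12\log M$ bits to $\mathbf u$.* For each $\ell$,
$$nG(\tau)\ge I(\mathbf w_{-\ell};\mathbf y_\tau)+nR=I(\mathbf w;\mathbf y_\tau)-I(\mathbf w_\ell;\sqrt\tau\mathbf x_\ell+\mathbf z)+nR.$$
Split the noise into $M$ independent parts of equal variance. The EPI and the arithmetic–geometric mean inequality give $I(\mathbf w;\mathbf y_\tau)\ge nk(M\tau)$. Hence
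$$G(\tau)\ge R+k(M\tau)-k(\tau).\tag{10}$$

Let $j=\lfloor\frac12\log_MP\rfloor\ge1$ and $\tau_0=M^{-j}$. Adding independent noise increases entropy, so $k(\tau)-\frac12\log\tau$ is nonincreasing. Thus
$$k(M^{1-j})\ge R-\tfrac{j-1}2\log M.$$
Since $PM^{-2j}\ge1$, we also have $k(M^{-2j})\le\frac12\log(2PM^{-2j})$.

Average (10) over $\tau=M^{-j},\dots,M^{-2j}$. The right side telescopes and $G$ is nondecreasing, so
$$g\triangleq2^{2G(\tau_0)}\ge Mq\Big(\frac q{2P}\Big)^{1/(j+1)}\ge Mq-\frac{MP}{j+1}.\tag{11}$$
The last step uses $e^u\ge1+u$ and $u\ln(2/u)\le1$ for $u>0$.

*Step 2: little is left for a stronger receiver.* For $\tau>\tau_0$, observing $\mathbf y_\tau$ is equivalent to observing $\mathbf y_{\tau_0}$ and $\sum_\ell\mathbf x_\ell+\mathbf z'/\sqrt{\tau-\tau_0}$, with fresh noise $\mathbf z'$. Given $(\mathbf u,\mathbf y_{\tau_0})$, the latter vector satisfies
$$\frac{2^{2h/n}}{2\pi e}=\frac{2^{2G(\tau)}}{g(\tau-\tau_0)}.$$
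The vector for $\tau=1$ is obtained from the one for $\tau=s$ by adding Gaussian noise of variance $\frac1{1-\tau_0}-\frac1{s-\tau_0}$. The conditional EPI yields
$$2^{2G(s)}\le g+\frac{s-\tau_0}{1-\tau_0}\big(2^{2G(1)}-g\big).$$
The right side is nonincreasing in $g$. Inserting (11) and $g\le2^{2G(1)}\le1+MP$ gives
$$2^{2G(s)}\le Mq+\frac{MPs}{1-\tau_0}\Big(1-\frac qP+\frac1{j+1}+\frac1{MP}\Big).$$
Since $I(\mathbf w;\mathbf y_s)\le nG(s)$ and $\tau_0=O(P^{-1/2})$, the lemma follows. ∎

*Converse for Theorem 3.* Write $f(q)$ for the left side of (3). The second receiver decodes all messages. Fano's inequality and Lemma 5 with $M=L$ give
$$f(q)\le1+\delta_P+\frac q{Ps}.$$
Also $q^L\le1+LPs$, so $q/(Ps)=O(P^{-1/2})$ uniformly in $s\ge1$. Since $f(\lambda q^*)\ge\lambda$ for $\lambda\ge1$, we conclude that $q\le(1+O(1/\log P))q^*$. ∎

## VII. Maximality: Proof of Theorem 4

Index channels by $\mathbf S=\mathbf H^{\mathsf T}\mathbf H$. For $\mathbf S'\succeq\mathbf S$, the output $\mathbf Y_{\mathbf S'}$ is equivalent to $\mathbf Y_{\mathbf S}$ together with an output $\mathbf Y'$ of the channel $\mathbf S'-\mathbf S$ with independent noise. Under (2), equation (5) becomes
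$$\Phi_{\mathbf S}(\mathcal W)=\eta(\mathcal W)+I(x;y_{\mathbf S}\mid\mathbf Bx),\qquad\eta(\mathcal W)=\tfrac12\log\det(\mathbf{BPB}^{\mathsf T})+\omega(\mathcal W).$$
Only finitely many subspaces have $\eta(\mathcal W)\le\sum_\ell R_\ell=\Phi_{\mathbf S}(\mathbb R^L)$. Therefore
$$F(\mathbf S)=\min_{\mathcal W}\Phi_{\mathbf S}(\mathcal W)$$
is a minimum over a fixed finite set. The Cauchy–Binet formula gives $\eta(\mathcal W)\ge\sum_{\ell\in J}R_\ell\ge0$ for any information set $J$, so $F(\mathbf 0)=0$.

For the given code sequence, put $I_n(\mathbf S)=\frac1nI(\mathbf X;\mathbf Y_{\mathbf S})$. We claim that
$$I_n(\mathbf S)\to F(\mathbf S)\quad\text{for every }\mathbf S\succeq\mathbf 0.\tag{12}$$

Suppose that $\mathcal W$ minimizes $\Phi_{\mathbf S}$. Then (1) holds, so by hypothesis $\mathbf{BX}$ can be recovered from $\mathbf Y_{\mathbf S}$. For $\mathbf S'\succeq\mathbf S$, Fano's inequality gives
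$$\begin{aligned}I_n(\mathbf S')-I_n(\mathbf S)&\le\tfrac1nI(\mathbf X;\mathbf Y'\mid\mathbf Y_{\mathbf S},\mathbf{BX})+o(1)\\&\le\Phi_{\mathbf S'}(\mathcal W)-\Phi_{\mathbf S}(\mathcal W)+o(1).\end{aligned}\tag{13}$$
For the second step, subtract from each column of $\mathbf Y'$ the reference model's linear estimate based on $(y_{\mathbf S},\mathbf Bx)$. The users are independent, so the average covariance of the columns of $\mathbf X$ is at most $\mathbf P$. The average residual covariance is then at most its Gaussian value, and the maximum entropy bound applies.

Follow straight segments from $\mathbf 0$ to $\mathbf S$ and from $\mathbf S$ to $\mathbf S+\lambda\mathbf I$. Choose $\lambda$ so large that $\mathbb R^L$ is a minimizer at the end. This is possible because $\Phi_{\mathbf S+\lambda\mathbf I}(\mathcal W)\to\infty$ for every proper $\mathcal W$.

On each segment, $2^{2\Phi}(\mathcal W)$ is a polynomial in the path parameter. The segments thus split into finitely many closed intervals, each with a common minimizer. By (13), the increase of $I_n$ on each interval is at most that of $F$, up to $o(1)$. Both functions start at zero. Both end at $\sum_\ell R_\ell$ in the limit, since the messages can be decoded there. Hence all the increments agree in the limit, which proves (12).

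Now suppose that $\mathbf{AX}$ can be recovered from $\mathbf Y_{\mathbf S}$, and put $\mathbf S'=\mathbf S+\mathbf A^{\mathsf T}\mathbf A$. Then
$$I_n(\mathbf S')-I_n(\mathbf S)\le\tfrac1nH(\mathbf{AX}\mid\mathbf Y_{\mathbf S})\to0,$$
so $F(\mathbf S')=F(\mathbf S)$. If $\mathcal W$ minimizes $\Phi_{\mathbf S'}$, then
$$F(\mathbf S)=\Phi_{\mathbf S}(\mathcal W)+I(x;\mathbf Ax+z'\mid y_{\mathbf S},\mathbf Bx).$$
Thus $\mathcal W$ minimizes $\Phi_{\mathbf S}$ and the last term is zero. Given $(y_{\mathbf S},\mathbf Bx)$, the vector $x$ has nonsingular covariance on $\ker\mathbf B$. So $\mathbf A$ vanishes on $\ker\mathbf B$, which means that $\mathrm{rowspan}(\mathbf A)\subseteq\mathcal W$. Hence $(\mathbf H,\mathbf A)\in\mathcal G$. ∎

## VIII. Conclusions

Random signatures extend the framework of [1] while keeping its signal levels and its independence of the channel. For bounded coefficients and comparable tolerances, an arbitrarily small loss in computation rate buys a bounded multiple-access gap on every channel. For symmetric users at high SNR, no code has a better dependence on this loss.

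Several questions remain. Our decoder is a joint decoder, whereas [1] needs only single-lattice decoders. We do not know whether the dependence of $\gamma$ on the coefficient bound and on the spread of tolerances is necessary. We also do not know whether Theorem 4 holds when only the finite-field combinations are required.

## Appendix A: Proof of Corollary 1

Put $\psi(\mathcal W)=\frac12\log\det(\mathbf B(\mathbf K+\mathbf N)\mathbf B^{\mathsf T})+\omega(\mathcal W)$. By Lemma 1 and the independence of $t$ and $\xi$,
$$\psi(\mathcal W)-\varphi_{\mathbf H}(\mathcal W)=\sum_{\ell\in D}(\bar R_\ell-R_\ell)+I(\xi_D;y,\mathbf Bt).$$
This is nondecreasing in $\mathcal W$, so it suffices to prove (1) for $\psi$.

Fix a rational $\mathcal W'\subseteq\mathcal W$, and let $\mathcal U_m=\mathcal W'+\mathrm{span}(\tilde{\mathbf a}_1,\dots,\tilde{\mathbf a}_m)$. This chain runs from $\mathcal W'$ to $\mathcal W$. Consider a step with $\mathcal U_m\ne\mathcal U_{m-1}$.

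The first term of $\psi$ is a log-covolume in the metric $\mathbf K+\mathbf N$. The lattice $\mathcal U_m\cap\mathbb Z^L$ contains $\mathcal U_{m-1}\cap\mathbb Z^L$ and the vector $\tilde{\mathbf a}_m$, whose distance from $\mathcal U_{m-1}$ is at most $\zeta_m$. So this term increases by at most $\log\zeta_m$.

Next, $\mathcal U_m$ is spanned by $\mathcal U_{m-1}$ and row $m$ of $\mathbf L\tilde{\mathbf A}$. Take an information set $J$ attaining $\omega(\mathcal U_m)$, and expand its minor along that row. This gives an $\ell\in J$ such that $(m,\ell)\in\mathcal I$ and $J\setminus\{\ell\}$ is an information set of $\mathcal U_{m-1}$. So $\omega$ increases by at most $\log(1/\sigma_\ell)$.

Since $\zeta_m\le\sigma_\ell$, the function $\psi$ does not increase along the chain. ∎

## Appendix B: Proof of Theorem 2

Apply Theorem 1 with $\sigma_\ell=2^\varepsilon\sigma_{0,\ell}$ and
$$\nu_\ell=\nu=(1-2^{-2\varepsilon})\min_j\sigma_j^2/\alpha.$$
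Then $R_\ell\le\bar R_\ell$ and $\gamma=\frac12\log(\max_j\sigma_j^2/\nu)>0$.

(a) We have $\mathbf a^{\mathsf T}(\mathbf K+\mathbf N)\mathbf a\le2^{-2\varepsilon}\sigma_\ell^2+\alpha\nu\le\sigma_\ell^2$ whenever $a_\ell\ne0$. Corollary 1 applies.

(b) Let $\mathcal W$ be a proper rational subspace and put $\mathcal S=[L]\setminus D$. Then $\mathbf B_1$ has $m\le|\mathcal S|-1$ rows. In $\mathbf B(\mathbf K+\mathbf N_{\mathcal W})\mathbf B^{\mathsf T}$, the Schur complement of the principal block $\mathbf K_{DD}$ is at least $\nu\mathbf B_1\mathbf B_1^{\mathsf T}$. Its determinant is therefore at least $\nu^m$. Also,
$$\frac{\det\mathbf K_{DD}}{\det\mathbf K}=\det\big((\mathbf K^{-1})_{\mathcal{SS}}\big)=\frac{2^{2C_{\mathcal S}(\mathbf H)}}{\prod_{\ell\in\mathcal S}P_\ell}.$$
Hence
$$\varphi_{\mathbf H}(\mathcal W)-\varphi_{\mathbf H}(\mathbb R^L)\ge C_{\mathcal S}(\mathbf H)-\sum_{\ell\in\mathcal S}R_\ell-m\gamma\ge0,$$
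so $\mathbb R^L$ satisfies (1). ∎

## Appendix C: Achievability for Theorem 3

Let $q\in(0,P)$ solve $q^{L-1}(q+1)=Ls(P-q)$. Then $q$ is at least a constant times $P^{1/L}$, uniformly in $s\ge1$. The left side of (3) is at least $q/(q+1)$ at this point, so $q^*\le q+1$. It suffices to achieve $R=\frac12\log q$, and we may assume $q\ge L^2$.

Use the common parameters $\nu=(P-q)/(Lq)$ and $\sigma^2=(P+\nu)/q$, so that $R=\bar R$. At the first receiver,
$$\mathbf 1^{\mathsf T}(\mathbf K+\mathbf N)\mathbf 1\le1+L\nu=P/q\le\sigma^2,$$
and Corollary 1 applies.

At the second receiver, each signature arrives with power
$$\theta=\frac{sP\nu}{P+\nu}\ge\frac{s\nu}{1+1/q}=\frac{q^{L-1}}{L^2}.$$
Here $2^{2\eta(\mathcal W)}=q^{\dim\mathcal W}\det(\mathbf{BB}^{\mathsf T})$, and the signatures outside $D$ are independent of $v_{\mathcal W}$. We bound $2^{2\Phi_{\mathbf H}(\mathcal W)}$ for each proper $\mathcal W$:

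- If $\mathcal W=\{\mathbf 0\}$, it equals $1+LPs\ge q^L$.
- If $\mathcal W$ is a line with no zero coordinate, then $D=\emptyset$ and $\det(\mathbf{BB}^{\mathsf T})\ge L$. It is at least $Lq\cdot L\theta\ge q^L$.
- If $\mathcal W$ is a line with a zero coordinate, that user's input is independent of $v_{\mathcal W}$. It is at least $qsP\ge q^{L+1}/L\ge q^L$.
- If $\dim\mathcal W\ge2$, it is at least $q^2\theta\ge q^L$.

Since $2^{2\Phi_{\mathbf H}(\mathbb R^L)}=q^L$, the space $\mathbb R^L$ satisfies (1). ∎

## Appendix D: Proof of Corollary 2

Let $\mathbf H$ have the $L-1$ rows $\sqrt s(\mathbf e_1+\mathbf e_\ell)^{\mathsf T}$. Then
$$2^{2C_{[L]}(\mathbf H)}=(1+sP)^{L-2}(1+LsP)\ge L(sP)^{L-1}.$$
Choose $s$ so that $C_{[L]}(\mathbf H)=LR+\Gamma$. Then $s$ is of order $P^{1/(L-1)}$.

Every proper subset of the columns of $\mathbf H$ is linearly independent. For nonempty proper $\mathcal S$, this gives $C_{\mathcal S}(\mathbf H)=\frac L{L-1}|\mathcal S|R+O(1)$, which exceeds $|\mathcal S|R+\Gamma$ for large $P$. The code must therefore support $(\mathbf H,\mathbf I)$.

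The antenna outputs are independent given the messages. Their joint information about the messages is thus at most the sum of their individual informations. Applying Lemma 5 with $M=2$ to each antenna gives
$$2^{2LR}\le\big(2Ps(c+o(1))\big)^{L-1}\qquad(P\to\infty).$$
Comparison with $2^{2(LR+\Gamma)}\ge L(sP)^{L-1}$ yields $2^{2\Gamma}\ge L/(2c)^{L-1}$. ∎
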